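# On the Approximation Power of Random ReLUs: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many random ReLUs must be drawn before their span comes within $\epsilon$ of a Lipschitz function in $L_2([-1,1]^d)$? Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis determined this number up to a constant factor in the exponent. We give a one-page proof of their upper-bound that needs no integral representation and no concentration inequality. The sampled biases serve as knots for piecewise linear interpolation, and the only probabilistic step is a union bound. The proof gives a smaller width, and one draw works for all Lipschitz targets at once. We also include a short proof of the matching lower-bound.

## 1 Introduction

### 1.1 Background and motivation

In a depth-2 *random bottom-layer* (RBL) ReLU network, the hidden units are sampled independently of the target, and the top-level weights are then chosen freely. Let $Q_{k,d}$ count the points of $\mathbb Z^d$ of Euclidean norm at most $k$. Hsu et al. [HSSV21, Theorem 6] proved that, for $L/\epsilon\ge2$, $\delta\le1/2$ and a suitable distribution of hidden units, width

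$$O\left(\frac{L^6d^2}{\epsilon^6}\,Q_{2L/\epsilon,d}^2\,\ln\frac1\delta\right)\tag{1}$$

suffices with probability $1-\delta$ to $\epsilon$-approximate a given $L$-Lipschitz $f$ with $|\mathbb Ef|\le L$. They also proved that width $\frac14Q_{L/(18\epsilon),d}$ is necessary for some targets.

Their proof of (1) writes a trigonometric approximation of $f$ as an expectation of weighted ReLUs. It then bounds the weights and shows that the empirical average concentrates in $L_2$. The theorem, however, concerns only the *span* of the sampled units, so the approximator need not be an average.

### 1.2 Our results

We reprove both bounds from first principles. They are governed by the exponent

$$M(k,d):=\min\left\{k^2\ln\left(\frac d{k^2}+2\right),\ d\ln\left(\frac{k^2}d+2\right)\right\}.$$

**Theorem 1 (Informal upper-bound).** *Let $L/\epsilon\ge2$. With probability at least $0.9$, the span of $\exp(O(M(L/\epsilon,d)))$ suitably distributed i.i.d. ReLUs is within $\epsilon$ of every $L$-Lipschitz function on $[-1,1]^d$.*

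**Theorem 2 (Informal lower-bound).** *Let $L/\epsilon\ge2$ and fix any distribution of ReLUs. Some $L$-Lipschitz function is, with probability at least $1/2$, farther than $\epsilon$ from the span of $\lfloor c\exp(cM(L/\epsilon,d))\rfloor$ independent draws. Here $c>0$ is an absolute constant.*

The formal versions are Theorems 6 and 9. Table 1 compares the upper-bounds.

| Source | Sufficient width | Targets covered by one draw |
|---|---|---|
| [HSSV21] | the bound (1) | one fixed $L$-Lipschitz $f$ with $\lvert\mathbb Ef\rvert\le L$ |
| Theorem 6 below | $\lceil N\ln(N/\delta)\rceil$, where $N=O\big(\frac L\epsilon\sqrt d\,Q_{L/\epsilon,d}^{3/2}\big)$ | all $L$-Lipschitz $f$ |

*Table 1: Upper-bounds for error $\epsilon$ and failure probability $\delta$.*

**Discussion.** Theorem 6 also yields (1) for the same distribution that Hsu et al. use, so the simplification does not come from changing the features. Their construction additionally controls the size of the top-level weights. That control is not part of their theorem, and we do not pursue it.

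### 1.3 Our techniques

#### 1.3.1 Upper-bounds

The proof has three steps.

1. By Parseval's identity, $f$ is close to a sum of $Q_{k,d}$ Lipschitz ridge functions, one for each short integer vector.
2. ReLUs that share a direction can interpolate any ridge function in that direction, with knots at their biases. The error is at most the Lipschitz constant times the largest gap between knots.
3. By the coupon collector's bound, a large enough sample leaves no long gap in any direction.

Step 1 condenses the reflection argument of [HSSV21]. Step 2 needs only the direction and Lipschitz constant of each term, so their case analysis of phases and their conversion back to a fixed real basis disappear. Steps 2 and 3 replace their integral representation, its boundary corrections, the reweighting of parallel frequencies, the bounds on the mixing weights, and the Hilbert space concentration inequality.

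#### 1.3.2 Lower-bounds

Here we keep the dimension argument of [HSSV21] and only shorten its presentation, to one use each of Bessel's and Markov's inequalities.

### 1.4 Related work

**Upper-bounds.** The model, the feature distribution, and the idea of reflecting $f$ and truncating its Fourier series come from [HSSV21]. Their sampling argument follows Barron [Bar93] and Rahimi and Recht [RR08].

Approximating by ridge functions and then working in one variable is classical [Pet98, Pin99]. So is piecewise linear interpolation by ReLUs; see, e.g., [ES16]. The closest argument to ours is that of Zhu and Ren [ZR26, Section 2], who truncate a cosine series on the cube and interpolate the remaining modes. It is the deterministic counterpart of Steps 1 and 2. Their theorems concern freely chosen hidden units and do not give (1). Our observation is that the knots need not be chosen: an i.i.d. sample supplies adequate ones within the budget (1).

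Liu, Mao and Xu [LMX25] earlier deduced random feature bounds from the fact that sampled parameters form a fine net. Fu and Wang [FW26] obtain guarantees for sigmoidal features that hold for all Sobolev targets at once. Both works use spherical harmonic analysis and allow constants that depend on $d$. We need a net only in the scalar bias, which keeps the dependence on $d$ explicit.

**Lower-bounds.** Dimension counting was used before [HSSV21] by Barron [Bar93] and by Kamath, Montasser and Srebro [KMS20]. Hsu et al. credit Yehudai and Shamir [YS19] with the use of symmetry to single out an explicit hard function.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_2$ for the Euclidean norm, which also defines Lipschitz constants. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are those of $L_2([-1,1]^d)$ under the uniform probability measure. Let $\sigma(z):=\max(z,0)$ and $\vec1:=(1,\dots,1)$. Put

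$$\mathcal K_{k,d}:=\{K\in\mathbb Z^d:\|K\|_2\le k\},\qquad Q_{k,d}:=|\mathcal K_{k,d}|.$$

The *direction* of $K\ne0$ is $w_K:=K/\|K\|_2$, and we set $w_0:=\vec1/\sqrt d$.

The following count, proved in Appendix A, is needed only to pass from the formal theorems to the informal ones.

**Fact 3.** *For $k\ge1$, we have $\frac16M(k,d)\le\ln Q_{k,d}\le3M(k,d)$.*

### 2.2 Approximation by random ReLU features

Both definitions below follow [HSSV21]. A distribution $\mathcal D$ of pairs $(b,w)\in\mathbb R\times\mathbb S^{d-1}$ is *symmetric* if $b$ and $w$ are independent and permuting coordinates preserves the law of $w$.

**Definition 4 (Minimum width).** Let $V_r$ be the span of $r$ features $x\mapsto\sigma(\langle w,x\rangle-b)$ whose parameters are drawn independently from $\mathcal D$. Then $\operatorname{MinWidth}_{f,\epsilon,\delta,\mathcal D}$ is the least positive integer $r$ with $\Pr[\operatorname{dist}(f,V_r)\le\epsilon]\ge1-\delta$.

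**Definition 5 (The distribution $\mathcal D_k$).** Draw $K$ uniformly from $\mathcal K_{k,d}$ and, independently, $b$ uniformly from $[-2\sqrt d,2\sqrt d)$. Then $\mathcal D_k$ is the law of $(b,w_K)$.

This distribution is symmetric, since coordinate permutations preserve $\mathcal K_{k,d}$ and commute with $K\mapsto w_K$.

## 3 Upper-bounds for Lipschitz functions

**Theorem 6 (Formal version of Theorem 1).** *Let $L,\epsilon>0$, $\delta\in(0,\frac12]$ and $k\ge L/\epsilon\ge1$. Put*

$$Q:=Q_{k,d},\qquad m:=\lceil24k\sqrt{dQ}\,\rceil,\qquad N:=mQ.$$

*Draw $r\ge N\ln(N/\delta)$ features from $\mathcal D_k$. With probability at least $1-\delta$, every $L$-Lipschitz $f:[-1,1]^d\to\mathbb R$ satisfies $\operatorname{dist}(f,V_r)\le\epsilon$. In particular, every such $f$ has*

$$\operatorname{MinWidth}_{f,\epsilon,\delta,\mathcal D_k}=O\left(k^{4/3}d^{2/3}\,Q_{k,d}^2\,\ln\frac1\delta\right).\tag{2}$$

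Taking $k=2L/\epsilon$ in (2) gives (1). Taking $k=L/\epsilon$ gives the width in Table 1. The proof, in Section 3.3, uses two deterministic lemmas.

### 3.1 Approximating Lipschitz functions with sums of ridge functions

**Lemma 7.** *Let $f:[-1,1]^d\to\mathbb R$ be $L$-Lipschitz and let $k>0$. There are $\lambda_K$-Lipschitz functions $\phi_K:\mathbb R\to\mathbb R$, for $K\in\mathcal K_{k,d}$, such that*

$$\sum_{K\in\mathcal K_{k,d}}\lambda_K^2\le L^2\qquad\text{and}\qquad\Big\|f-\sum_{K\in\mathcal K_{k,d}}\phi_K(\langle w_K,\cdot\rangle)\Big\|\le\frac{2L}{\pi k}.$$

**Proof.** Let $\tau$ be the $4$-periodic function equal to $|t|-1$ on $[-2,2]$, and put $F(y):=f(\tau(y_1),\dots,\tau(y_d))$. Then $F$ is $L$-Lipschitz, it is even and $4$-periodic in each coordinate, and $F(x+\vec1)=f(x)$ on $[-1,1]^d$.

Let $c_K$ be the Fourier coefficients of $F$ in the basis $e_K(y):=e^{i\pi\langle K,y\rangle/2}$, which is orthonormal for the uniform probability measure on $[-2,2]^d$. Put $\lambda_K:=\frac\pi2\|K\|_2|c_K|$. Then

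$$\sum_{K\in\mathbb Z^d}\lambda_K^2\le L^2.\tag{3}$$

Indeed, if $F$ is smooth, the left side is the mean of $\|\nabla F\|_2^2$ by Parseval's identity. In general, mollify $F$. This preserves the period and the Lipschitz bound, and each Fourier coefficient converges, so every finite part of the sum is at most $L^2$.

Let $S:=\sum_{K\in\mathcal K_{k,d}}c_Ke_K$. By (3), the mean of $|F-S|^2$ over $[-2,2]^d$ is

$$\sum_{\|K\|_2>k}|c_K|^2\le\left(\frac{2L}{\pi k}\right)^2.$$

Changing the sign of a coordinate of $K$ changes neither $c_K$ nor $\|K\|_2$. Hence $S$, like $F$, is even in each coordinate, and $|F-S|^2$ has the same mean over $[0,2]^d$. Since $f$ is real, it follows that $\|f-\operatorname{Re}S(\cdot+\vec1)\|\le2L/(\pi k)$.

The $K$-th term of $\operatorname{Re}S(x+\vec1)$ is $\phi_K(\langle w_K,x\rangle)$, where

$$\phi_K(z):=\operatorname{Re}\big(c_K\,e_K(\vec1)\,e^{i\pi\|K\|_2z/2}\big)$$

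is $\lambda_K$-Lipschitz. ∎

### 3.2 Approximating ridge functions with ReLUs of prescribed biases

Cut $[-2\sqrt d,2\sqrt d)$ into $m\ge8$ half-open intervals $I_1,\dots,I_m$ of equal length, numbered from left to right.

**Lemma 8.** *Let $t_j\in I_j$ for each $j$, and let $\phi:\mathbb R\to\mathbb R$ be $\lambda$-Lipschitz. Some function $\psi(z)=\sum_{j<m}a_j\sigma(z-t_j)$ satisfies $|\phi-\psi|\le8\sqrt d\,\lambda/m$ on $[-\sqrt d,\sqrt d]$.*

**Proof.** At $t_{j+1}$, the $j$-th ReLU is positive and all later ones vanish. So we can choose $a_1,\dots,a_{m-1}$ in turn to make $\psi=\phi$ at $t_2,\dots,t_m$.

Since $m\ge8$, any $z\in[-\sqrt d,\sqrt d]$ lies in some $[t_j,t_{j+1}]$ with $j\ge2$. This interval has length at most $8\sqrt d/m$, and $\psi$ is affine on it. Thus $\psi(z)$ lies between $\phi(t_j)$ and $\phi(t_{j+1})$, both of which are within $8\sqrt d\,\lambda/m$ of $\phi(z)$. ∎

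### 3.3 Proof of Theorem 6

Label each draw by the pair $(K,j)$, where $K$ is the lattice point drawn and $I_j$ contains the bias. The labels are independent and uniform over $N$ values. The probability that some label never appears is therefore at most $Ne^{-r/N}\le\delta$.

Suppose that every label appears. Given any $L$-Lipschitz $f$, take $\phi_K$ and $\lambda_K$ from Lemma 7. For each $K\in\mathcal K_{k,d}$, apply Lemma 8 to $\phi_K$, with $t_j$ the bias of a draw labelled $(K,j)$, and call the result $\psi_K$. Then $g:=\sum_K\psi_K(\langle w_K,\cdot\rangle)$ lies in $V_r$.

On the cube we have $|\langle w_K,x\rangle|\le\sqrt d$, and Cauchy–Schwarz gives $\sum_{K\in\mathcal K_{k,d}}\lambda_K\le L\sqrt Q$. Hence

$$\|f-g\|\le\frac{2L}{\pi k}+\frac{8\sqrt d}m\,L\sqrt Q\le\left(\frac2\pi+\frac13\right)\frac Lk\le\epsilon.$$

Finally, $N\le25k\sqrt d\,Q^{3/2}$ and $N\ln(N/\delta)=O(N^{4/3}\ln(1/\delta))$, which gives (2). ∎

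To deduce Theorem 1, take $k=L/\epsilon$ and $\delta=0.1$. The lattice points on the axes give $Q\ge2d\lfloor k\rfloor+1\ge\max(k,d,3)$. So the width is $Q^{O(1)}$, and Fact 3 applies.

## 4 Lower-bounds for Lipschitz functions

Put $T_0:=1$. For $K\in\mathbb Z^d$ whose first nonzero entry is positive, put

$$T_K(x):=\sqrt2\sin(\pi\langle K,x\rangle),\qquad T_{-K}(x):=\sqrt2\cos(\pi\langle K,x\rangle).$$

Each such pair is a unitary transform of the pair $e^{\pm i\pi\langle K,x\rangle}$, so the functions $T_K$, $K\in\mathbb Z^d$, are orthonormal. Also, $T_K$ is $\sqrt2\pi\|K\|_2$-Lipschitz.

**Theorem 9 (Formal version of Theorem 2; [HSSV21, Theorems 10 and 13]).** *Let $L,\epsilon>0$ and let $\mathcal D$ be any parameter distribution.*

1. *For some $K\in\mathcal K_{L/(18\epsilon),d}$, the function $f:=4\epsilon T_K$ is $L$-Lipschitz and has $\operatorname{MinWidth}_{f,\epsilon,1/2,\mathcal D}>\frac14Q_{L/(18\epsilon),d}$.*
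2. *Let $\mathcal D$ be symmetric, and let $\ell$ be an integer with $1\le\ell\le\min\{d,L^2/(32\pi^2\epsilon^2)\}$. Then $f(x):=4\sqrt2\,\epsilon\sin(\pi(x_1+\dots+x_\ell))$ is $L$-Lipschitz and has $\operatorname{MinWidth}_{f,\epsilon,1/2,\mathcal D}>\frac14\binom d\ell$.*

Both parts follow from one inequality.

**Lemma 10.** *If $\varphi_1,\dots,\varphi_n$ are orthonormal and $0\le\eta<1$, then*

$$\sum_{i=1}^n\Pr[\operatorname{dist}(\varphi_i,V_r)\le\eta]\le\frac r{1-\eta^2}.$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $V_r$. Bessel's inequality, applied to each vector of an orthonormal basis of $V_r$, gives $\sum_i\|\Pi\varphi_i\|^2\le r$. Any $\varphi_i$ within $\eta$ of $V_r$ contributes at least $1-\eta^2$ to this sum. So there are at most $r/(1-\eta^2)$ such indices in every outcome. Now take expectations. ∎

**Proof of Theorem 9.** With $\eta=\frac14$ and $r=\lfloor n/4\rfloor$, the probabilities in Lemma 10 average at most $\frac4{15}<\frac12$. Using fewer features only lowers them. Hence some $4\epsilon\varphi_i$ has minimum width greater than $n/4$.

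For part 1, use the family $\{T_K:K\in\mathcal K_{L/(18\epsilon),d}\}$. The Lipschitz bound holds because $4\sqrt2\pi<18$.

For part 2, use the $T_K$ for which $K\in\{0,1\}^d$ has exactly $\ell$ ones. Coordinate permutations act transitively on this family, and they are isometries that preserve the law of $V_r$. So all $\binom d\ell$ probabilities are equal, and the width bound holds for every member. The Lipschitz constant of $f$ is at most $4\sqrt2\pi\epsilon\sqrt\ell\le L$. ∎

For $L/\epsilon\ge18$, Theorem 2 follows from part 1, Fact 3, and the termwise bound $M(18k,d)\le324M(k,d)$.

For $2\le L/\epsilon<18$, we have $M(L/\epsilon,d)\le324\ln(d+2)$, so it suffices to treat $r\le d/8$. Lemma 10 with $\varphi_i=\sqrt3x_i$ and $\eta=\sqrt3/2$ shows that some $Lx_i$ is then within $\epsilon$ of $V_r$ with probability at most $1/2$.

Appendix B explains two small differences between these statements and the printed ones in [HSSV21].

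## Appendix A: Counting lattice points

**Proof of Fact 3.** Let $a:=\min(k^2,d)\ge1$ and $u:=\max(k^2,d)/a\ge1$. The two terms defining $M:=M(k,d)$ are $a\ln(u+2)$ and $au\ln(2+1/u)$. Bernoulli's inequality gives $(2+1/u)^u\ge u+2$, so $M=a\ln(u+2)$.

For the upper-bound, put $t:=k^2/(k^2+d)$. Then

$$Q_{k,d}\le t^{-k^2}\Big(\sum_{j\in\mathbb Z}t^{j^2}\Big)^d\le t^{-k^2}(1-t)^{-2d}.$$

Thus $\ln Q_{k,d}\le k^2\ln(1+d/k^2)+2d\ln(1+k^2/d)$. The quantities $k^2\ln(1+d/k^2)$ and $d\ln(1+k^2/d)$ are, in some order, $a\ln(1+u)$ and $au\ln(1+1/u)\le a$. Each is at most $M$, so $\ln Q_{k,d}\le3M$.

For the lower-bound, put $n:=\lfloor a\rfloor\ge a/2$ and $q:=\lfloor k/\sqrt a\rfloor\ge1$. Counting the vectors with exactly $n$ nonzero entries, each of absolute value at most $q$, gives

$$Q_{k,d}\ge\binom dn(2q)^n\ge(2qd/a)^n.$$

The base $2qd/a$ is at least $2$, and it is also at least $(k/\sqrt a)\sqrt{d/a}=\sqrt u$. Its cube is therefore at least $2\max(4,u)\ge u+2$. Hence $\ln Q_{k,d}\ge\frac n3\ln(u+2)\ge M/6$. ∎

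## Appendix B: Two remarks on the statements of the lower-bounds

**The index set.** Theorem 10 of [HSSV21] is printed with $K\in\mathbb N^d$. Its proof selects $K$ from $\mathcal K_{k,d}\subset\mathbb Z^d$, as ours does, and negative entries are in fact needed.

To see this, let $k=L/(18\epsilon)=d^2$ and $Q^+:=|\mathcal K_{k,d}\cap\mathbb N^d|$. Comparing the cubes $K+[0,1]^d$ with balls gives, for $d\ge2$,

$$\frac{Q^+}{Q_{k,d}}\le2^{-d}\left(\frac{k+\sqrt d}{k-\sqrt d}\right)^d=O(2^{-d}).$$

Modify Definition 5 by drawing $K$ from $\mathcal K_{k,d}\cap\mathbb N^d$. The distribution remains symmetric. For $K$ in this set, $4\epsilon T_K$ is an $L$-Lipschitz ridge function in direction $w_K$. By Lemma 8 with $m=\lceil8\sqrt d\,L/\epsilon\rceil$ and a union bound, its minimum width at $\delta=1/2$ is at most $\lceil mQ^+\ln(2m)\rceil$. Since $m$ is polynomial in $d$, this is below $Q_{k,d}/4$ for large $d$.

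**The range of $L/\epsilon$.** The formal lower-bound holds for all $L,\epsilon>0$, here as in [HSSV21]. Its exponential form needs a restriction such as the one in Theorem 2. If $L/\epsilon\le\pi/2$, then (3) puts every $L$-Lipschitz function within $\epsilon$ of a constant. In any dimension, the constants lie in the span of two ReLUs with a common direction and distinct biases below $-\sqrt d$.
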